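# Kaczmarz cycles with an absolute smoothing constant for arbitrary linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known smoothing constants of Kaczmarz relaxation deteriorate when the rows of the matrix are strongly correlated, as they are in tomography. We prove that every real $m\times n$ matrix $A$ without zero rows has a fixed cycle of $40m$ Kaczmarz steps, with relaxation parameters in $(0,1]$, which lowers the squared error of any consistent system by at least $\frac1{324}\langle (D+AA^T)^{-1}r,r\rangle$. Here $r$ is the residual and $D=\operatorname{diag}(AA^T)$. In general no single sweep achieves this with an absolute constant, whatever its order and parameters. The same method gives a periodic sequence of orthogonal projections, of period $O(\varepsilon^{-5}\operatorname{rank}A)$, which attains for all initial errors the Strohmer–Vershynin bound for the randomized method, up to a factor $1-\varepsilon$ in the exponent. The cycles depend on $A$, but not on the right-hand side. We extend the smoothing property, with a remainder term, to inconsistent least squares problems. Under a strong approximation property we obtain a multigrid convergence factor that depends only on the approximation constant.

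**MS Classification:** 65F10, 65F20, 65N55

**Key words and phrases:** algebraic multigrid, smoothing property, Kaczmarz relaxation, control sequences, barrier method, inconsistent least squares problems.

## 1 Introduction

The convergence theory of algebraic multigrid (AMG), due to Brandt [2] and to Ruge and Stüben [12], rests on two inequalities. We recall them for Kaczmarz relaxation applied to a consistent system $Ax=b$, where $A$ is a real $m\times n$ matrix without zero rows. Let $D=\operatorname{diag}(AA^T)$, let $e,\bar e$ be the errors before and after relaxation, and let $r=Ae$.

**Smoothing property:** for every error $e$,
$$\|\bar e\|^2\le\|e\|^2-\alpha\langle D^{-1}r,r\rangle. \tag{1}$$

**Approximation property:** for every error $e$ left by the coarse grid correction,
$$\|e\|^2\le\beta\langle D^{-1}r,r\rangle. \tag{2}$$

If the correction does not increase the error, a two-grid iteration multiplies the squared error by at most $1-\alpha/\beta$.

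Popa [11] set out to extend this theory to rectangular, rank-deficient and inconsistent systems, with tomography in view. He asked for constants independent of the dimension and of the spectrum. He proved (1) for all consistent systems, and an analogue for inconsistent ones, but with a constant that depends on the off-diagonal row sums of $AA^T$.

Some dependence of this kind is unavoidable in (1). With $G=A^TD^{-1}A$, the inequality forces $\alpha\le1/\|G\|$, and $\|G\|$ can be as large as $m$. For example, consider a 0–1 tomography matrix with $k$ views, each of which partitions the pixels into rays. The constant image is then an eigenvector of $G$ with eigenvalue $k$. This obstruction comes from the large eigenvalues, but (1) charges it to the small ones too. We therefore consider
$$\|\bar e\|^2\le\|e\|^2-\alpha\langle (D+AA^T)^{-1}r,r\rangle . \tag{3}$$
Here an eigenvector of $G$ with eigenvalue $\lambda$ has weight $\lambda/(1+\lambda)$ in place of $\lambda$. When $\|G\|$ is bounded, (1) and (3) are equivalent.

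Our main result is that **every matrix has a fixed cycle of $40m$ relaxed Kaczmarz steps satisfying (3) with $\alpha=1/324$**. For the small eigenvalues this gains a factor of order $\|G\|$ over the estimates for sweeps, including those for the ordering of Oswald and Zhou [9].

The second result concerns the rate of convergence. Let $\sigma$ be the smallest nonzero singular value of $A$. Strohmer and Vershynin [13] showed that $T$ random projections multiply the expected squared error by at most $(1-\sigma^2/\|A\|_F^2)^T$. Greedy rules give similar bounds [4], but they depend on the current residual. Cyclic sweeps can be slower by a factor of order $m^2$ in every ordering [14]. Averaging the randomized bound over a basis does give a fixed sequence, but it loses a factor $\operatorname{rank}A$, so the length needed for contraction grows with the condition number. We show that a period proportional to $\operatorname{rank}A$ suffices, with an arbitrarily small loss in the exponent.

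The proofs use the barrier method of Batson, Spielman and Srivastava [1]. That method selects terms of a sum from a fixed family of vectors. Here we select factors of a product, and each choice changes all the vectors available later. The new ingredient, Lemma 2, is a potential that follows these changes.

Our results are structural. The constants are not optimized, work is counted in row steps, and constructing a cycle costs more than solving a single system.

Section 2 contains the definitions, the known estimates and an example in which no single sweep suffices. Section 3 proves the main result. Section 4 treats cycles without relaxation parameters and determines, up to an absolute factor, the least number of steps needed to halve every error. Section 5 deals with inconsistent systems, and Section 6 with the correction step.

## 2 The smoothing property: definitions and known results

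Let $A_i$ be the $i$-th row of $A$, written as a column, and put
$$a_i=A_i/\|A_i\|,\qquad V=R(A^T),\qquad \rho=\operatorname{rank}A .$$
For symmetric operators, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

**Definition 1** *A **cycle** of length $T$ is a list of pairs $(i_t,\omega_t)$, $0\le t<T$, with $i_t\in\{1,\dots,m\}$ and $\omega_t\in(0,1]$. It acts on an approximate solution of $Ax=b$ by the successive steps*
$$x\leftarrow x-\omega_t\,\frac{\langle A_{i_t},x\rangle-b_{i_t}}{\|A_{i_t}\|^2}\,A_{i_t}.$$
*A **sweep** is a cycle that uses every row exactly once.*

These steps do not change the component of $x$ in $\ker A$. We therefore measure errors from $s(x^0)=P_{\ker A}x^0+A^+b$, where $x^0$ is the initial approximation. All errors lie in $V$, and in Sections 2–4 all square operators are regarded as operators on $V$, unless written as matrices on $\mathbb R^m$.

For a consistent system the error after $t$ steps is $e_t=K_te$, where
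$$K_0=I,\qquad K_{t+1}=(I-\omega_ta_{i_t}a_{i_t}^T)K_t .$$
Write $K=K_T$ and $U=\sum_t\omega_ta_{i_t}a_{i_t}^T$. Since $(I-\omega aa^T)^2=I-\omega(2-\omega)aa^T$ for a unit vector $a$, the decrease of the squared error is
$$d(e):=\|e\|^2-\|Ke\|^2=\sum_t\omega_t(2-\omega_t)\langle a_{i_t},e_t\rangle^2 . \tag{4}$$

We shall allow weights $p_i\ge0$ on the rows, and put
$$W=\sum_ip_i,\qquad G=\sum_ip_ia_ia_i^T,\qquad M=G(I+G)^{-1},\qquad N(e)=\langle Me,e\rangle^{1/2}.$$
We always assume that $G$ is positive definite on $V$. Then
$$M\preceq I,\qquad M\preceq G,\qquad GM=G-M, \tag{5}$$
$$N(e)^2=\|e\|^2-\langle(I+G)^{-1}e,e\rangle=\min_{y\in V}\big(\|e-y\|^2+\langle Gy,y\rangle\big). \tag{6}$$
For the *standard weights* $p_i=1$ we have $W=m$, $G=A^TD^{-1}A$ and $M=A^T(D+AA^T)^{-1}A$. In this case (3) says that $d(e)\ge\alpha N(e)^2$.

We recall the known estimates for comparison. Let $L$ be the strictly lower triangular part of $D^{-1/2}AA^TD^{-1/2}$. A sweep with constant parameter $\omega$ satisfies (1) with
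$$\alpha=\frac{\omega(2-\omega)}{\|I+\omega L\|^2}.$$
The constants in [2, 11] come from bounding this norm by row sums. With standard weights, one has $\|L\|=O(\|G\|\log 2m)$, and the logarithm is needed for a prescribed ordering [7, 8]. Some ordering always gives $\|L\|=O(\|G\|)$ [9]. Even with the best $\omega$, these estimates give only a constant of order $1/\|G\|$ in (3). For recent analyses of the cyclic method see [5, 15].

The next lemma shows that $N(e)^2$ is the most one can expect. It also shows that $N$ cannot fall far during a cycle unless the error decreases.

**Lemma 1** *Every cycle satisfies $d(e)\le4\langle Ue,e\rangle$. If $U\preceq\mu G$, then for all $e\in V$ and $0\le t\le T$,*
$$d(e)\le(1+4\mu)N(e)^2, \tag{7}$$
$$N(e)\le N(e_t)+(1+\sqrt\mu)\sqrt{d(e)}. \tag{8}$$

**Proof.** We have $e-e_t=\sum_{s<t}\omega_s\langle a_{i_s},e_s\rangle a_{i_s}$ and $\omega_s\le\omega_s(2-\omega_s)$. By the Cauchy–Schwarz inequality and (4),
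$$\langle e-e_t,z\rangle^2\le d(e)\langle Uz,z\rangle\qquad(z\in V). \tag{9}$$
Hence $d(e)\le2\langle e-Ke,e\rangle\le2\sqrt{d(e)\langle Ue,e\rangle}$, which is the first assertion.

Since $\sqrt d$ is a seminorm bounded by the Euclidean norm,
$$\sqrt{d(e)}\le\|e-y\|+2\sqrt{\mu\langle Gy,y\rangle}\qquad(y\in V).$$
Now (7) follows from (6).

For (8), let $z=(I+G)^{-1}(e+e_t)$. Then $\langle Gz,z\rangle\le N(e+e_t)^2$. By (6) and (9),
$$N(e)^2-N(e_t)^2=\|e\|^2-\|e_t\|^2-\langle e-e_t,z\rangle\le d(e)+\sqrt{\mu\, d(e)}\,\big(N(e)+N(e_t)\big).$$
If $N(e)>\sqrt{d(e)}$, we divide by $N(e)+N(e_t)$ and obtain (8). Otherwise (8) is trivial. ∎

The following example belongs to the family used by Sun and Ye [14]. It shows that rows must be revisited.

**Proposition 1** *Let $m=2j$, and let $A$ be square with $AA^T=\frac12(I+\mathbf 1\mathbf 1^T)$. If a sweep, with any order and any parameters, satisfies (3), then $\alpha\le12/\sqrt j$.*

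**Proof.** By symmetry we may assume the natural order. Let $\omega$ be the parameter used for row $j$. Choose $e$ with
$$r=Ae=(0,\dots,0,1,\omega/2,\dots,\omega/2)^T,$$
where the entry $1$ is in position $j$. The steps before row $j$ do nothing, and the step for row $j$ annihilates all later residuals. Thus $d(e)=\omega(2-\omega)\le2\omega$.

On the other hand, $D+AA^T\preceq\frac32(I+\mathbf 1\mathbf 1^T)$, and
$$\langle(I+\mathbf 1\mathbf 1^T)^{-1}r,r\rangle=\min_c\Big(jc^2+(1-c)^2+j\big(\tfrac\omega2-c\big)^2\Big)\ge\max\Big(\frac12,\frac{j\omega^2}8\Big)\ge\frac{\omega\sqrt j}4 .$$
Therefore $N(e)^2\ge\omega\sqrt j/6$. ∎

## 3 An absolute smoothing constant for arbitrary consistent systems

We first describe how a row is chosen. For an operator $K$ and a positive definite operator $F$, put
$$\Sigma=KF^{-1}K^T,\qquad \Psi=\operatorname{tr}(M\Sigma),\qquad S=\operatorname{tr}(G\Sigma),\qquad J=\operatorname{tr}(G\Sigma M\Sigma). \tag{10}$$
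The number $\Psi$ will be our potential.

Let $X=M^{1/2}\Sigma M^{1/2}$. Then $\Psi=\operatorname{tr}X$, and $J\ge\operatorname{tr}X^2$ by (5). Applying $2x\le\eta x^2+1/\eta$ to the eigenvalues of $X$, we get
$$0\le\Psi\le S,\qquad 2\Psi\le\eta J+\rho/\eta\quad(\eta>0). \tag{11}$$
We shall also use that, for positive definite $F$ and $H$,
$$F^{-1}\succeq H^{-1}-H^{-1}(F-H)H^{-1}. \tag{12}$$
This is the inequality $Y^{-1}\succeq2I-Y$ for $Y=H^{-1/2}FH^{-1/2}$.

**Lemma 2** *Let $\nu_1,\dots,\nu_m\in(0,1]$, $\theta_i=\nu_i(2-\nu_i)$ and $\Omega=\sum_ip_i/\nu_i$. Let $\Psi^{(i)}$ be the potential of the pair*
$$K^{(i)}=(I-\nu_ia_ia_i^T)K,\qquad F^{(i)}=F+\theta_iK^Ta_ia_i^TK .$$
*There are an index $i$ and a number $Q\in[\Omega+S,\Omega+2S]$ such that*
$$\Psi^{(i)}\le\Psi-\frac{J+S-2\Psi}{Q}. \tag{13}$$
*If all $\nu_i=1$, then $Q=W+S$.*

**Proof.** Put $s_i=a_i^T\Sigma a_i$. By the Sherman–Morrison formula,
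$$\Sigma_i:=K(F^{(i)})^{-1}K^T=\Sigma-\frac{\theta_i\Sigma a_ia_i^T\Sigma}{1+\theta_is_i},\qquad \Sigma_ia_i=\frac{\Sigma a_i}{1+\theta_is_i}.$$
Moreover,
$$\Psi^{(i)}=\operatorname{tr}(M\Sigma_i)-2\nu_i\,a_i^TM\Sigma_ia_i+\nu_i^2(a_i^T\Sigma_ia_i)(a_i^TMa_i).$$
Thus all three terms of $\Psi^{(i)}-\Psi$ have the same denominator, and
$$\begin{aligned}\frac{1+\theta_is_i}{\nu_i}\big(\Psi^{(i)}-\Psi\big)&=-(2-\nu_i)\,a_i^T\Sigma M\Sigma a_i-2a_i^TM\Sigma a_i+\nu_is_i\,a_i^TMa_i\\&\le-a_i^T\Sigma M\Sigma a_i-2a_i^TM\Sigma a_i+s_i .\end{aligned}$$

Let $q_i=p_i(1+\theta_is_i)/\nu_i$. We multiply by $p_i$ and sum. Since $\sum_ip_is_i=S$, and $\operatorname{tr}(GM\Sigma)=S-\Psi$ by (5), we obtain
$$\sum_iq_i\big(\Psi^{(i)}-\Psi\big)\le-J-2(S-\Psi)+S=-(J+S-2\Psi).$$
The number $Q=\sum_iq_i=\Omega+\sum_ip_i(2-\nu_i)s_i$ has the stated properties. Some index does at least as well as the weighted average. ∎

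We can now prove the main result.

**Theorem 1** *Suppose that $W$ is an integer and $W\ge\rho$. There is a cycle of length $40W$, depending only on $A$ and the weights, such that $U\preceq41G$ and*
$$\frac1{324}N(e)^2\le\|e\|^2-\|Ke\|^2\le165\,N(e)^2\qquad(e\in V). \tag{14}$$
*In particular, every matrix without zero rows has a cycle of length $40m$ that satisfies (3) with $\alpha=1/324$ for all consistent right-hand sides.*

**Proof.** We choose the steps one at a time, together with numbers $\delta_t>0$. Put
$$U_t=\sum_{s<t}\omega_sa_{i_s}a_{i_s}^T,\qquad u_t=1+\frac tW,$$
$$F_t=\frac19M+I-K_t^TK_t-\sum_{s<t}\delta_sK_s^TMK_s . \tag{15}$$
We maintain the conditions
$$F_t\succ0,\qquad u_tG-U_t\succ0,\qquad \operatorname{tr}\big(G(u_tG-U_t)^{-1}\big)\le\rho . \tag{16}$$
They hold for $t=0$. Assume that they hold for some $t$.

**Step 1.** We assign to each row a parameter that preserves the last two conditions. This is the upper barrier argument of [1].

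Let $R=(u_{t+1}G-U_t)^{-1}$ and $h=\operatorname{tr}(GRGR)/W$. By (12),
$$(u_tG-U_t)^{-1}\succeq R+RGR/W,$$
so $\operatorname{tr}(GR)+h\le\rho$. Define $\nu_i\in(0,1]$ by
$$\frac1{\nu_i}=1+a_i^TRa_i+\frac{a_i^TRGRa_i}{h}.$$
Then
$$W\le\Omega=\sum_i\frac{p_i}{\nu_i}=2W+\operatorname{tr}(GR)\le3W. \tag{17}$$
For every $i$ we have $\nu_ia_i^TRa_i<1$. Hence $R^{-1}-\nu_ia_ia_i^T\succ0$, and
$$\operatorname{tr}\big(G(R^{-1}-\nu_ia_ia_i^T)^{-1}\big)=\operatorname{tr}(GR)+\frac{a_i^TRGRa_i}{1/\nu_i-a_i^TRa_i}\le\operatorname{tr}(GR)+h\le\rho .$$
So any choice $(i_t,\omega_t)=(i,\nu_i)$ preserves the last two conditions in (16).

**Step 2.** We now choose $\delta_t$ and the row. Let $\Psi_t,S_t$ be the quantities (10) for the pair $(K_t,F_t)$, and put
$$\delta_t=\frac1{6(W+S_t)},\qquad F^+=F_t-\delta_tK_t^TMK_t .$$
A superscript $+$ will mark the quantities (10) for $(K_t,F^+)$.

The positive semidefinite operator $F_t^{-1/2}K_t^TMK_tF_t^{-1/2}$ has trace $\Psi_t\le S_t$. Therefore $\frac56F_t\preceq F^+\preceq F_t$, and $S_t\le S^+\le\frac65S_t$. By (12) with $H=F^+$,
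$$\Psi^+\le\Psi_t+\delta_t\operatorname{tr}(M\Sigma^+M\Sigma^+)\le\Psi_t+\delta_tJ^+ . \tag{18}$$

Apply Lemma 2 to $(K_t,F^+)$ with the parameters from Step 1, and take $(i_t,\omega_t)=(i,\nu_i)$ for the index it provides. The resulting pair is exactly $(K_{t+1},F_{t+1})$. Since $F_{t+1}\succeq F^+\succ0$, all of (16) is preserved.

By (17), the number $Q$ in the lemma satisfies
$$\frac1{6\delta_t}=W+S_t\le Q\le3W+\frac{12}5S_t\le\frac1{2\delta_t},\qquad S^+\ge\frac{Q-\Omega}2 .$$
Combining (13), (18) and (11) with $\eta=\frac12$, we obtain
$$\begin{aligned}\Psi_{t+1}&\le\Psi_t+\delta_tJ^+-\frac{J^+/2+S^+-2\rho}{Q}\\&\le\Psi_t-\frac12+\frac{\Omega+4\rho}{2Q}\le\Psi_t-\frac12+21W\delta_t .\end{aligned} \tag{19}$$

**Step 3.** We stop at $T=40W$. Then (16) gives $U\preceq41G$, and (7) gives the upper bound in (14).

Since $\Psi_0=9\rho\le9W$ and $\Psi_T\ge0$, summing (19) gives
$$\sum_{t<T}\delta_t\ge\frac{11}{21}>\frac49 .$$
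Fix $e\in V$. By (15), the positivity of $F_T$ means that
$$\sum_{t<T}\delta_tN(e_t)^2\le\frac19N(e)^2+d(e).$$
Hence there is a time $t$, depending on $e$, at which $N(e_t)\le\frac12N(e)+\frac32\sqrt{d(e)}$. Inserting this into (8) with $\mu=41$, we get
$$N(e)\le(5+2\sqrt{41})\sqrt{d(e)}\le18\sqrt{d(e)} .$$
This proves (14). The last assertion is the case of standard weights. ∎

**Remark 1** For standard weights every sweep has $U\preceq G$, so $d(e)\le5N(e)^2$ by (7). Thus one fixed cycle achieves, on every error, a fixed fraction of the decrease produced by the best sweep for that particular error. More generally, (14) is optimal up to a constant among cycles in which the parameters assigned to each row have a bounded sum.

**Remark 2** The construction is deterministic. Once orthonormal coordinates in $V$ are fixed, each step is found in $O(m\rho^2)$ arithmetic operations. With $p_i=\rho/m$, the cycle has length $40\rho$ however many rows $A$ has.

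**Corollary 1** *Let $B$ be an $n\times n$ symmetric positive definite matrix with diagonal $D$. There is a fixed sequence of $40n$ coordinate steps $z_i\leftarrow z_i+\omega(c-Bz)_i/B_{ii}$, with step-dependent $\omega\in(0,1]$, whose errors $f,\bar f$ for the system $Bz=c$ satisfy*
$$\langle B\bar f,\bar f\rangle\le\langle Bf,f\rangle-\frac1{324}\langle(D+B)^{-1}Bf,Bf\rangle .$$

**Proof.** Write $B=AA^T$. The substitution $x=A^Tz$ turns coordinate steps into Kaczmarz steps for $Ax=c$, with $e=A^Tf$ and $r=Bf$. ∎

## 4 Periodic cycles without relaxation parameters

For a probability vector $\pi$ on the rows, let $\lambda(\pi)$ be the smallest eigenvalue of $\sum_i\pi_ia_ia_i^T$ on $V$. Taking traces shows that $\lambda(\pi)\le1/\rho$. For $\pi_i=\|A_i\|^2/\|A\|_F^2$ we have $\lambda(\pi)=\sigma^2/\|A\|_F^2$.

Suppose that $T$ rows are drawn independently from $\pi$ and used with $\omega_t=1$. Taking the expectation of one term of (4) at a time gives the bound of [13],
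$$\mathbb E\|Ke\|^2\le(1-\lambda(\pi))^T\|e\|^2 . \tag{20}$$
We show that one short cycle does essentially as well for all errors at once.

**Theorem 2** *Let $\lambda=\lambda(\pi)>0$ and $0<\varepsilon<1$. For every integer $T\ge2^{12}\varepsilon^{-5}\rho$ there is a cycle of length $T$, with all $\omega_t=1$, such that*
$$\|Ke\|^2\le(1-\lambda)^{(1-\varepsilon)T}\|e\|^2\qquad(e\in V). \tag{21}$$

**Proof.** Put $\eta=\varepsilon/4$, so that $T\ge4\rho/\eta^5$.

**Step 1.** Suppose first that $\lambda>\eta$. Summing (20) over an orthonormal basis shows that some cycle has $\|K\|^2\le\rho(1-\lambda)^T$. Here $\rho<1/\eta$ and $(1-\lambda)^{\eta T}\le e^{-\eta^2T}\le\eta$, so (21) follows.

From now on let $\lambda\le\eta$. We use the weights $p_i=W\pi_i$ with $W=\rho/\eta^3$, so that $G\succeq W\lambda I$.

**Step 2.** We construct an initial segment of length $t_0<4\rho$ for which
$$F=I-K_{t_0}^TK_{t_0}\succ0,\qquad \Psi\le3W . \tag{22}$$

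Let $\Gamma>0$ be the largest squared determinant of $\rho$ of the vectors $a_i$, in orthonormal coordinates of $V$. Begin with $\rho$ rows that attain it. By (4),
$$I-K_t^TK_t=\sum_{s<t}v_sv_s^T,\qquad v_s=K_s^Ta_{i_s}.$$
Each $v_s$ is $a_{i_s}$ plus a combination of the earlier rows. Hence $\det(I-K_\rho^TK_\rho)=\Gamma$.

For $t\ge\rho$, form $\Sigma$ from the pair $(K_t,I-K_t^TK_t)$. As long as some row has $a_i^T\Sigma a_i>3$, append it. This multiplies the determinant by $1+a_i^T\Sigma a_i>4$. If the length reached $4\rho$, the determinant would exceed $4^{3\rho}\Gamma$. But Lemma 1 and the Cauchy–Binet formula bound it by
$$\det(4U)\le4^\rho\binom{4\rho}{\rho}\Gamma\le4^{3\rho}\Gamma .$$
So the process stops at some $t_0<4\rho$. At that point $\Psi\le S\le3W$, which proves (22).

**Step 3.** For $t\ge t_0$ we maintain
$$F_t=\gamma_tI-K_t^TK_t\succ0,\qquad \gamma_{t_0}=1 .$$
For $\tau\ge0$ put $\gamma^+=\gamma_t/(1+\tau\lambda)$ and $F^+=\gamma^+I-K_t^TK_t$. As before, $+$ marks the quantities (10) for $(K_t,F^+)$.

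On the interval of $\tau$ where $F^+\succ0$, the function $\tau(W+S^+)$ is continuous and increases from $0$ to $\infty$. Indeed, if $K_t\ne0$ then $S^+$ tends to infinity at the right endpoint, and if $K_t=0$ the interval is unbounded. Choose $\tau=\tau_t$ so that
$$\tau_t(W+S^+)=(1-\eta)W . \tag{23}$$
Then $0<\tau_t<1$.

From $\gamma^+I=F^++K_t^TK_t$ we get
$$\gamma^+K_t(F^+)^{-2}K_t^T=\Sigma^++(\Sigma^+)^2 .$$
Also $F_t-F^+=\tau_t\lambda\gamma^+I$. Using (12), $M\preceq I$ and $G\succeq W\lambda I$, we find
$$\Psi^+-\Psi_t\le\tau_t\lambda\big(\operatorname{tr}(M\Sigma^+)+\operatorname{tr}(\Sigma^+M\Sigma^+)\big)\le\frac{\tau_t}W(S^++J^+)=(1-\eta)\frac{S^++J^+}{W+S^+}.$$

Choose $i_t$ by Lemma 2, applied to $(K_t,F^+)$ with all $\nu_i=1$. The new operator $F_{t+1}$ has the required form, with $\gamma_{t+1}=\gamma^+$. By (13), (11), (23) and $\rho=\eta^3W$,
$$\Psi_{t+1}-\Psi_t\le\frac{2\Psi^+-\eta J^+-\eta S^+}{W+S^+}\le\frac{\rho/\eta-\eta S^+}{W+S^+}=-\eta+\eta\,\frac{1+\eta}{1-\eta}\,\tau_t . \tag{24}$$

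**Step 4.** We have $t_0+3W/\eta\le4\rho/\eta^4\le\eta T$. Summing (24) and using (22), we obtain
$$\sum_{t=t_0}^{T-1}\tau_t\ge\frac{1-\eta}{1+\eta}\Big(T-t_0-\frac{3W}\eta\Big)\ge(1-\eta)^3T .$$
Next,
$$\ln(1+\lambda)\ge\lambda-\frac{\lambda^2}2\ge-(1-\lambda)\ln(1-\lambda).$$
As $\lambda\le\eta$, it follows that $1+\tau_t\lambda\ge(1+\lambda)^{\tau_t}\ge(1-\lambda)^{-(1-\eta)\tau_t}$. Finally, $F_T\succ0$ gives
$$\|K\|^2<\gamma_T=\prod_{t=t_0}^{T-1}(1+\tau_t\lambda)^{-1}\le(1-\lambda)^{(1-\eta)^4T}\le(1-\lambda)^{(1-\varepsilon)T}.\qquad∎$$

This determines the best possible performance of a fixed control sequence for each individual matrix. Put $\lambda^*=\max_\pi\lambda(\pi)$. It is the value of a semidefinite program, used in [3] to choose sampling probabilities.

**Corollary 2** *Let $T^*$ be the least length of a cycle, with parameters in $(0,1]$, such that $\|Ke\|\le\frac12\|e\|$ for all $e\in V$. Then*
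$$\frac3{16\lambda^*}\le T^*\le\frac3{\lambda^*}+2^{17}\rho\le\frac{2^{17}+3}{\lambda^*}.$$
*The upper bound is achieved by a periodic sequence of orthogonal projections with period $2^{17}\rho$.*

**Proof.** For any cycle of length $T$, the smallest eigenvalue of $U$ is at most $T\lambda^*$. If the cycle halves every error, Lemma 1 gives $\frac34\le4T\lambda^*$.

For the upper bound, apply Theorem 2 with an optimal $\pi$, $\varepsilon=\frac12$ and $T=2^{17}\rho$. Repeat this cycle until at least $3/\lambda^*$ steps have been made. The squared error is then multiplied by at most $e^{-3/2}<\frac14$. ∎

**Remark 3** We do not know whether the smoothing estimate of Theorem 1 can also be obtained with all $\omega_t=1$. The parameters serve only to ensure $U\preceq41G$.

## 5 Smoothing property of the extended relaxation for inconsistent systems

Now let $b\in\mathbb R^m$ be arbitrary, and suppose that $A$ also has no zero columns. Write $b=b_A+b_A^*$, with $b_A\in R(A)$ and $b_A^*\in\ker A^T$. The vector $s(x^0)$ is the least squares solution nearest to $x^0$.

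We use Popa's Kaczmarz Extended (KE) scheme [10], replacing its two sweeps by the cycles of Theorem 1 with standard weights.

**KE relaxation.** Start from $x^0\in\mathbb R^n$ and $y^0=b$. For $k=0,1,\dots$:

1. obtain $y^{k+1}$ from $y^k$ by the cycle for the system $A^Ty=0$;
2. obtain $x^{k+1}$ from $x^k$ by the cycle for the system $Ax=b-y^{k+1}$.

The errors $\tilde y^k=y^k-b_A^*$ lie in $R(A)$ and satisfy Theorem 1 for $A^T$. For the errors in $x$ we have the following counterpart of [11, Theorem 8], with absolute constants.

**Theorem 3** *Let $e=x^k-s(x^0)$, $\bar e=x^{k+1}-s(x^0)$, $r=Ae=Ax^k-b_A$ and $\tilde y=\tilde y^{k+1}$. Then*
$$\|\bar e\|^2\le\|e\|^2-\frac1{1296}\langle(D+AA^T)^{-1}r,r\rangle+82\,\langle D^{-1}\tilde y,\tilde y\rangle .$$

**Proof. Step 1.** Put $v=A^+\tilde y$ and $\xi_i=\tilde y_i/\|A_i\|=\langle a_i,v\rangle$. By Theorem 1,
$$\Xi:=\sum_t\omega_t\xi_{i_t}^2=\langle Uv,v\rangle\le41\langle D^{-1}\tilde y,\tilde y\rangle .$$
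The intermediate errors satisfy $f_0=e$ and
$$f_{t+1}=f_t-\omega_t\big(\langle a_{i_t},f_t\rangle+\xi_{i_t}\big)a_{i_t}.$$
Expanding the square as in [11], and using $\omega_t^2\le\omega_t$, we get
$$\|f_{t+1}\|^2\le\|f_t\|^2-\omega_t\langle a_{i_t},f_t\rangle^2+\omega_t\xi_{i_t}^2 .$$
Therefore
$$\|f_T\|^2\le\|e\|^2-\sum_t\omega_t\langle a_{i_t},f_t\rangle^2+\Xi . \tag{25}$$

**Step 2.** Write $f_t=K_te+z_t$, where $z_t$ follows the same recursion with $z_0=0$. Applied to $z_t$, (25) gives $\sum_t\omega_t\langle a_{i_t},z_t\rangle^2\le\Xi$. From $(u+w)^2\ge\frac12u^2-w^2$ and (4) it follows that
$$\sum_t\omega_t\langle a_{i_t},f_t\rangle^2\ge\frac14d(e)-\Xi .$$
We insert this into (25) and use (14). ∎

## 6 The correction step

Let $Cx=c$ be a consistent system. Given matrices $E_0,\dots,E_{\ell-1}$, define coarse systems by
$$C_0=C,\quad c_0=c,\qquad C_{l+1}=E_l^TC_l,\quad c_{l+1}=E_l^Tc_l .$$
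We assume that $C_l$ has no zero rows for $l<\ell$. All levels act on the same unknown $x$, and the spaces $V_l=R(C_l^T)$ decrease with $l$. Let $D_l=\operatorname{diag}(C_lC_l^T)$.

**V-cycle.** Project $x$ orthogonally onto the solution set of $C_\ell x=c_\ell$. Then, for $l=\ell-1,\dots,0$, apply the cycle of Theorem 1 with standard weights to $C_lx=c_l$.

For $C=A$, the coarse corrections lie in the range of $A^TE_0$. This is the form of interpolation proposed in [11, Section 5.2] to preserve the null space component. For $C=A^T$ and $c=0$, the first coarse matrix is the transpose of $AE_0$. With two levels, the projection is then the least squares correction of [11, Section 5], acting on the residual.

**Assumption 1 (strong approximation property).** *For all $l<\ell$ and all $e\in V_l$,*
$$\operatorname{dist}(e,V_{l+1})^2\le\beta\,\langle D_l^{-1}C_le,C_le\rangle .$$

This is stronger than (2), which concerns only corrected errors. It is a hypothesis on the coarse spaces, and we do not claim that sparse matrices $E_l$ satisfying it always exist.

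**Theorem 4** *Let $A$ have no zero rows or columns, and let hierarchies for $C=A$ and $C=A^T$ satisfy Assumption 1. In the KE relaxation, replace the two cycles by the corresponding V-cycles. Then, for all $b$ and $x^0$,*
$$\|x^k-s(x^0)\|\le q^k\Big(\|x^0-s(x^0)\|+2k\|A^+\|\,\|b_A\|\Big),\qquad q^2=1-\frac1{324(1+\beta)}. \tag{26}$$
*In particular, the convergence factor $q$ depends only on $\beta$, and for $x^0=0$ the limit is the minimal norm least squares solution.*

**Proof. Step 1.** Let $G_l$ and $N_l$ belong to $C_l$ with standard weights. For $e,y\in V_l$, Assumption 1 gives
$$\operatorname{dist}(e,V_{l+1})\le\|e-y\|+\sqrt{\beta\langle G_ly,y\rangle}.$$
By (6), $\operatorname{dist}(e,V_{l+1})^2\le(1+\beta)N_l(e)^2$. By Theorem 1, the cycle on level $l$ therefore lowers $\|e\|^2$ by at least $(1-q^2)\operatorname{dist}(e,V_{l+1})^2$.

**Step 2.** We use McCormick's induction [6]. Let $Z_l$ be the error operator of the part of the V-cycle formed by levels $\ell,\dots,l$. It leaves $V_l$ invariant and is the identity on $V_l^\perp$. We claim that its norm on $V_l$ is at most $q$.

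For $l=\ell$ this norm is zero. Assume the claim for $l+1$, and write $e\in V_l$ as $u+w$ with $w\in V_{l+1}$ and $u\perp V_{l+1}$. The cycle on level $l$ receives the error $u+Z_{l+1}w$, whose distance from $V_{l+1}$ is $\|u\|$. By Step 1,
$$\|Z_le\|^2\le\|u\|^2+q^2\|w\|^2-(1-q^2)\|u\|^2=q^2\|e\|^2 .$$

**Step 3.** For $C=A^T$, Step 2 gives $\|\tilde y^k\|\le q^k\|b_A\|$. Put $v^k=A^+\tilde y^k$ and $e^k=x^k-s(x^0)$. The system $Ax=b-y^k$ is consistent and has the solution $s(x^0)-v^k$. With $Z_0$ now belonging to $C=A$, we have
$$e^k+v^k=Z_0(e^{k-1}+v^k).$$
Hence $\|e^k\|\le q\|e^{k-1}\|+2q^k\|A^+\|\,\|b_A\|$, and (26) follows by induction. ∎

**Remark 4** Step 3 uses only the two contraction bounds. We may therefore dispense with coarse levels and use the cycles of Theorem 2 for $A$ and $A^T$, with probabilities proportional to the squared row and column norms. Then (26) holds without Assumption 1, with
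$$q^2=\big(1-\sigma^2/\|A\|_F^2\big)^{(1-\varepsilon)T}.$$
This is a deterministic, periodic counterpart of the randomized extended method of Zouzias and Freris [16].
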